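# Testing linear hypotheses in high-dimensional regressions with an unknown separable error covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional correction of Wilks' test is derived for independent observations with a common normal law. We study the general linear hypothesis when the errors are Gaussian with covariance $\Omega\otimes\Sigma$. The $p\times p$ matrix $\Sigma$ is arbitrary, and the $n\times n$ matrix $\Omega$ is only known to lie in a linear space of dimension $d$. This covers heteroskedastic, clustered and stationary errors and, by conditioning, multivariate $t$ errors.

Let $N$ be the residual degrees of freedom under the null. When $p$ is at least proportional to $N$ and $d\log N=o(N^2)$, we construct a randomized step-down statistic that is asymptotically standard normal, uniformly over all designs, all $\Sigma$ and all $\Omega$ in the model. For local Gaussian random-effects alternatives whose response covariance is proportional to $\Sigma$, we give an explicit bound on the maximin power of every valid test. The new test attains the bound under regularity conditions on the whitened model. With many groups of a fixed equal size, its limiting power against these alternatives is the same for normal and $t$ errors, Cauchy included. It exceeds the limiting power of the corrected Wilks test under normal errors.

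## 1. Introduction

When the numbers of responses and of restrictions are comparable to the sample size, the chi-square approximation to Wilks' $\Lambda$ breaks down. Bai, Jiang, Yao and Zheng (2013) replaced it by a Gaussian limit taken from random matrix theory. Their corrected likelihood ratio test (CLRT) has the same null law whatever the correlations between the responses, and they asked how far it extends beyond Gaussian errors. Later work widened the range of dimensions (Dette and Dörnemann, 2020; He et al., 2021) and found the power envelope of invariant tests against rank-one alternatives (Johnstone and Onatski, 2020). All these results assume independent, identically distributed normal errors.

This paper asks whether one can keep the freedom in the response covariance, let the observations be dependent or heavy-tailed, and still test at the best possible power. Write the regression model $\mathbf x_i=B\mathbf z_i+\boldsymbol\varepsilon_i$, $i\le n$, in matrix form:
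$$X=Z_1B_1'+Z_2B_2'+\Omega^{1/2}G\,\Sigma^{1/2}.\tag{1.1}$$
Here $X$ is $n\times p$, the known matrix $Z_i$ is $n\times q_i$ of full rank, and $G$ has independent $\mathcal N(0,1)$ entries. The hypothesis is
$$H_0:\ B_1=B_1^*.$$
The positive definite matrices $\Sigma$ and $\Omega$ are unknown. We know only that $\Omega$ belongs to a given linear space $\mathcal M$ of symmetric matrices, of dimension $d$ (Anderson, 1973). Three examples are:

- Diagonal matrices, with $d=n$. Since $\Omega$ may be random and independent of $G$, this includes every scale mixture of normal errors, with no moment condition.
- Toeplitz matrices, with $d=n$, for stationary errors with arbitrary autocorrelation.
- Matrices supported on a known graph, for clustered, spatial or network dependence.

Put $N=n-q_2$. Throughout we assume
$$N\to\infty,\qquad p/N\to c\in(0,\infty],\qquad \eta:=\frac{d\log N}{N^2}\to0.\tag{1.2}$$
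Up to a logarithm, $d$ may thus approach the number of entries in the covariance of the $N$ residual contrasts.

The difficulty is that Wilks' statistic is very sensitive to $\Omega$. In the regime of Bai et al., inflating the variance on the hypothesis space by a factor $1+\delta$ moves $-\log\Lambda$ by order $N\delta$, while its standard deviation is of order one. Errors of relative size $1/N$ therefore matter, and an estimate of $\Omega$ cannot simply be treated as the truth.

For a single response, many restrictions can be tested under heteroskedasticity (Anatolyev and Sølvsten, 2023) and clustering (Kolesár et al., 2026), under conditions on the design and the errors. Without such conditions the usual robust tests can have size one (Preinerstorfer and Pötscher, 2016). For large $p$, Yamada et al. (2020) treat heteroskedasticity with a least-squares statistic and a fixed number of restrictions. Allen and Tibshirani (2012) and Hornstein et al. (2019) study (1.1) with sparse inverse covariances. Hoff (2016) shows how little can be tested about an unstructured $\Omega$ when $\Sigma$ is unrestricted.

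We prove three results.

1. One statistic $T_n$ is asymptotically $\mathcal N(0,1)$ uniformly over the whole null model. No leverage, eigenvalue or identifiability condition is needed (Theorem 3.1).
2. Against the local random-effects alternatives (3.1), the maximin power of any valid test is bounded in terms of the distance from the signal covariance to $\mathcal M$ (Theorem 3.2).
3. The test based on $T_n$ attains this bound under regularity conditions (Theorem 3.3). We verify them in models with heteroskedastic, clustered, $t$ and stationary errors.

The construction regresses each response on the preceding ones, as in the step-down procedure of Roy (1958). Dörnemann (2023) uses the same decomposition for other likelihood ratio tests. At each step we apply a quadratic form that is orthogonal to the whole covariance model, in the spirit of Rao (1971). Such a form is centred exactly, whatever $\Omega$ is. A very rough estimate of $\Omega$ then suffices, and we show that one exists uniformly over $\mathcal M$.

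Section 2 collects results on random projections. Section 3 contains the test and the main theorems, and Section 4 treats the multiple sample problem. The remaining proofs are in Section 5.

## 2. Random projections of linear spaces of matrices

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ for the operator, Frobenius and Schatten-4 norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Eigenvalues $\lambda_i(Y)$ are in decreasing order, and $Y^\circ$ is the traceless part of $Y$. The orthogonal projection onto a space $\mathcal S$ of matrices is $\Pi_{\mathcal S}$. The constant $C$ may change from line to line.

We use the following known facts.

**(a)** For a smooth function $F$ of a Haar matrix in $SO(N)$, $\operatorname{Var}F\le CN^{-1}E\|\nabla F\|_F^2$. If $F$ is 1-Lipschitz, then $P(F>EF+x)\le e^{-Nx^2/C}$ (Meckes, 2019, Chapter 5).

**(b)** Let $u$ be uniform on the unit sphere of $\mathbb R^m$ and $Y$ symmetric. Then $m\,u'Yu$ has mean $\operatorname{tr}Y$ and variance $\frac{2m}{m+2}\|Y^\circ\|_F^2$. Its centred $L^s$ norm is at most $C_s\|Y^\circ\|_F$.

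**(c)** Let $Q$ be a uniform $N\times m$ orthonormal frame and $t=m/N$. For symmetric $Y_1,Y_2$,
$$E\langle Q'Y_1Q,Q'Y_2Q\rangle=\pi_1\langle Y_1,Y_2\rangle+\pi_2\operatorname{tr}Y_1\operatorname{tr}Y_2,$$
where $\pi_1+\pi_2=\frac{m(m+2)}{N(N+2)}$ and $\pi_1+N\pi_2=t$. Thus $\pi_1=t^2+O(1/N)$ and $0\le\pi_2\le1/N$.

**(d)** If $s\ge d$, then $s$ polynomials of degree at most $N$ in $d$ real variables have at most $(CNs/d)^d$ sign patterns (Warren, 1968; Pollack and Roy, 1993).

**(e)** Let $T$ be a centred Gaussian $s\times d$ matrix with $\|ETT'\|\le w$ and $\|ET'T\|\le w$. Then $P(\|T\|>x)\le(s+d)e^{-x^2/2w}$. Next, let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $w$, with $ES\succeq\mu I$. Then $P(S\not\succeq\mu I/2)\le de^{-\mu/8w}$ (Tropp, 2012).

The first lemma removes an unknown scale from a quadratic form.

**Lemma 2.1.** *Let $e\sim\mathcal N_m(0,\sigma^2\Theta)$, with $m$ large and $\|\Theta-I\|_F^2\le m/8$. Let $A$ be symmetric, and suppose $Y=\Theta^{1/2}A\Theta^{1/2}$ satisfies $\|Y\|_F+|\operatorname{tr}Y|\le C$. If $u$ is the direction of $\Theta^{-1/2}e$ and $\tau=\operatorname{tr}\Theta/m$, then*
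$$E\left|\frac{m\,e'Ae}{e'e}-\frac{m\,u'Yu}{\tau}\right|\le\frac{C\|\Theta-I\|_F}{m}.$$

*Proof.* The difference equals $m\,u'Yu\,(\tau-s)/(s\tau)$, where $s=u'\Theta u$. By (b), $m\,u'Yu$ is bounded in $L^3$, and $s-\tau$ has $L^3$ norm at most $C\|\Theta-I\|_F/m$. At least half the eigenvalues of $\Theta$ are at least $1/2$. Hence $\tau\ge1/4$, and $1/s$ is bounded in $L^3$ by comparison with a beta variable. Apply Hölder's inequality. ∎

For a space $\mathcal S$ of symmetric matrices with orthonormal basis $(L_i)$, put
$$v(\mathcal S)=\Big\|\sum_iL_i^2\Big\|.$$
This does not depend on the basis. It equals 1 for the diagonal matrices and $(b+1)/2$ for block-diagonal matrices with largest block $b$. The second lemma says that near-orthogonality to $\mathcal S$ survives a random compression.

**Lemma 2.2.** *Let $\mathcal S$ be a space of symmetric $N\times N$ matrices containing $I$, with $\dim\mathcal S\le d$ and $v(\mathcal S)\log^2N=o(N)$. Let $D$ be symmetric with*
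$$\|D\|_F^2=N,\qquad\|D\|_4^4=O(N),\qquad\|\Pi_{\mathcal S}D\|_F^2=O(\sqrt\eta\,N).\tag{2.1}$$
*Let $Q$ be as in (c). Uniformly in $t\ge t_0>0$:*

*(i) $\|\Pi_{Q'\mathcal SQ}(Q'DQ)\|_F\le C\eta^{1/4}\sqrt N$ with probability tending to one;*

*(ii) $\langle Q'DQ,Q'YQ\rangle=t^2\langle D,Y\rangle+o_P(N)$ for deterministic symmetric $Y$ with $\|Y\|_F^2=O(N)$.*

## 3. Testing a general linear hypothesis under a linear covariance model

Let $K$ be an $n\times N$ orthonormal basis of the orthogonal complement of the columns of $Z_2$. Define
$$R=K'(X-Z_1B_1^{*\prime}),\qquad\Psi=K'\Omega K,\qquad\mathcal L=K'\mathcal MK.$$
Under $H_0$, the matrix $R$ is centred Gaussian with covariance $\Psi\otimes\Sigma$, and $\Psi\in\mathcal L$. Its columns are $R_1,\dots,R_p$.

Power is measured against
$$H_1:\ B_1-B_1^*=N^{-1/2}\,\Sigma^{1/2}G_0V^{1/2},\tag{3.1}$$
where $G_0$ is an independent standard Gaussian $p\times q_1$ matrix and $V\succeq0$. With $\Gamma=Z_1VZ_1'$, the effect of (3.1) is to replace $\Omega$ by $\Omega+\Gamma/N$. The test uses $V$ only up to a positive factor.

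### 3.1. A step-down test

Set
$$\epsilon=\max\{\eta^{1/64},1/\log N\},\qquad k=\lceil\sqrt\eta\,N\rceil,\qquad l=\lceil\epsilon N\rceil,\qquad r=\lceil\epsilon^8N\rceil.$$

**Step 1: a working covariance.** Let $\mathcal L_+$ be the set of positive definite members of $\mathcal L$. Call $S_1,S_2\in\mathcal L_+$ *balanced* if $\operatorname{tr}S^{-1}(S_1-S_2)=0$, where $S=S_1+S_2$. Any pair can be balanced by rescaling one member. With $R_*=(R_1,\dots,R_k)$, compare a balanced pair through
$$\phi(S_1,S_2)=\frac1k\operatorname{tr}\big[(R_*'S^{-1}R_*)^{-1}R_*'S^{-1}(S_1-S_2)S^{-1}R_*\big]=-\phi(S_2,S_1).$$

Choose $\hat S\in\mathcal L_+$ to maximize $\inf_{S_2}\phi(\hat S,S_2)$ to within $1/N$, the infimum being over $S_2$ balanced with $\hat S$. This is estimation by pairwise tests in the manner of Le Cam and Birgé (see Birgé, 2006). The eligible set is semialgebraic, so $\hat S$ can be taken to be a measurable function of the span of $R_*$.

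Obtain $W$ from $\hat S$ by lowering its $2r$ largest eigenvalues to $\lambda_{2r}(\hat S)$.

**Step 2: step-down residuals.** For $k<j\le\min(p,N)$, put $m_j=N-j+1$. Let $U_j$ be an $N\times m_j$ basis of $\{R_1,\dots,R_{j-1}\}^\perp$ with $U_j'WU_j=I$. Define
$$e_j=U_j'R_j,\qquad\mathcal L_j=U_j'\mathcal LU_j,\qquad\Gamma_j=U_j'K'\Gamma KU_j,\qquad\Theta_j=U_j'\Psi U_j.$$
Only $\Theta_j$ is unobserved. The regression of $R_j$ on the earlier columns is annihilated by $U_j'$. Hence, under $H_0$, for some unknown $\sigma_j>0$,
$$e_j\mid R_1,\dots,R_{j-1}\ \sim\ \mathcal N(0,\sigma_j^2\Theta_j),\qquad\Theta_j\in\mathcal L_j.\tag{3.2}$$

**Step 3: the statistic.** Let $\mathcal A_j$ be the compact convex set of symmetric matrices $A$ such that
$$A\perp\mathcal L_j,\qquad\|A\|_F\le1,\qquad\min_{\|A_0\|\le\epsilon^{-2}N^{-1/2}}\|A-A_0\|_F\le\epsilon^{3/2}.\tag{3.3}$$
Let $A_j$ be the maximizer of $\langle A,\Gamma_j\rangle$ over $\mathcal A_j$ with the smallest Frobenius norm. With independent auxiliary $\mathcal N(0,1)$ variables $\zeta_j$, put
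$$T_n=\sum_jw_j\left\{\frac{m_j}{\sqrt2}\,\frac{e_j'A_je_j}{e_j'e_j}+(1-\|A_j\|_F^2)^{1/2}\zeta_j\right\},\qquad w_j=\frac{m_j}{(\sum_im_i^2)^{1/2}}.$$
The sums run over $k+l<j\le\min(p,N-l)$. The auxiliary terms keep the variance at one when $\|A_j\|_F<1$, for instance when the signal cannot be separated from $\mathcal M$.

We reject $H_0$ if $T_n>z_\alpha$, where $\Phi(z_\alpha)=1-\alpha$. The statistic depends on the data only through the successive spans of the columns of $R$. Its law under $H_0$ or $H_1$ is therefore free of $B_2$ and $\Sigma$. It is also unchanged when $\hat S$ is rescaled.

The next lemma is the source of uniformity. The first $k$ columns determine the bulk of $\Psi$, but may miss a few directions by arbitrarily large factors. Projecting out the next $l$ columns controls the directions in which the variance was underestimated. Write $f(x)=(x-1)^2/(x+1)^2$.

**Lemma 3.1.** *Assume $H_0$, and rescale $\hat S$ so that it is balanced with $\Psi$. There is an event $\mathcal E$, determined by $R_1,\dots,R_{k+l}$, whose probability tends to one uniformly. On $\mathcal E$, for all $j>k+l$ and a universal constant $C$,*
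$$\sum_if(\lambda_i(\Theta_j))\le C\epsilon^8N,\qquad\|\Theta_j\|\le C/\epsilon,\qquad\|\Theta_j-I\|_F^2\le C\epsilon^6N.\tag{3.4}$$
*Moreover, $\Theta_j$ has at most $C\eta^{1/4}N$ eigenvalues below $1/4$, and $\|\Theta_j^{-1}\|\le4\lambda_r(\Psi)/\lambda_N(\Psi)$.*

**Theorem 3.1.** *Assume (1.1), (1.2) and $H_0$. For any sequences of designs, spaces $\mathcal M$ and matrices $V$,*
$$\sup_{B_2,\ \Sigma\succ0,\ 0\prec\Omega\in\mathcal M}\ \sup_x\,|P(T_n\le x)-\Phi(x)|\to0.$$
*By conditioning, the same holds for any random positive definite $\Omega\in\mathcal M$ independent of $G$.*

*Proof.* It suffices to treat an arbitrary sequence of parameters and to work on $\mathcal E$. Put $Y_j=\Theta_j^{1/2}A_j\Theta_j^{1/2}$. By (3.2) and (3.3),
$$\operatorname{tr}Y_j=\langle A_j,\Theta_j\rangle=0$$
exactly. Splitting $A_j$ as in (3.3) and using (3.4),
$$\|A_j(\Theta_j-I)\|_F\le\epsilon^{-2}\cdot C\epsilon^3+\epsilon^{3/2}\cdot C/\epsilon\le C\sqrt\epsilon.$$
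Hence $\|Y_j\|_F^2=\operatorname{tr}(A_j\Theta_j)^2=\|A_j\|_F^2+O(\sqrt\epsilon)$. Since $m_j\ge\epsilon N$, we also have $\tau_j:=\operatorname{tr}\Theta_j/m_j\to1$ uniformly in $j$.

Apply Lemma 2.1 conditionally on the past. It replaces the $j$th ratio by $m_ju_j'Y_ju_j/\tau_j$, with $L^1$ error at most $C\epsilon^2/\sqrt N$. As $w_j\le C/\sqrt N$, the total error is $O(\epsilon^2)$.

By (b), the modified terms in braces are martingale differences. Their conditional variances are $1+o(1)$ uniformly, and their conditional fourth moments are bounded. The martingale central limit theorem completes the proof. ∎

**Remark 3.1.** We do not claim that $\hat S$ can be computed efficiently in general. Suppose, however, that the condition number of $\Psi$ is bounded by a known constant $\kappa$. Let $P_*$ be the projection onto the span of $R_*$. Then $\hat S$ may be replaced by $(N/k)\Pi_{\mathcal L}P_*$, with its eigenvalues below $1/\kappa$ raised to $1/\kappa$. Theorems 3.1 and 3.3 remain true on this smaller parameter set, and the test requires only linear algebra and convex programming.

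### 3.2. The best possible power

For a symmetric $n\times n$ matrix $L$, write $\tilde L=\Psi^{-1/2}K'LK\Psi^{-1/2}$, and let $\tilde{\mathcal M}=\{\tilde L:L\in\mathcal M\}$. Call $L\in\mathcal M$ *admissible* if $\Omega+L/N\succ0$. Define
$$\iota_n=\inf_{L\text{ admissible}}\frac{\|\tilde\Gamma-\tilde L\|_F^2}{N},\qquad a=\left\{\frac{1-(1-c)_+^3}{6}\right\}^{1/2}.$$
The quantity $\iota_n$ measures the part of the signal that a change of $\Omega$ cannot imitate. The constant $a$ accounts for the number of responses and the unknown $\Sigma$.

**Theorem 3.2.** *Assume (1.2) and $\|\tilde\Gamma\|_F^2=O(N)$. Let $\varphi_n$ be any tests whose size over the null model is at most $\alpha+o(1)$. Then, under $H_1$,*
$$\inf_{B_2,\Sigma}E\varphi_n\le\Phi(a\sqrt{\iota_n}-z_\alpha)+o(1).$$

The tests $\varphi_n$ need not be invariant, and they may be tailored to the true $\Omega$ and $V$.

**Theorem 3.3.** *Assume (1.2), $\|\tilde\Gamma\|_F^2=O(N)$, and*
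$$v(\tilde{\mathcal M})\log^2N=o(N),\tag{3.5}$$
$$\lambda_r(\Psi)/\lambda_N(\Psi)=O(\eta^{-1/32}).\tag{3.6}$$
*If $D$ satisfies (2.1) with $\mathcal S=\tilde{\mathcal M}$, then under $H_1$*
$$P(T_n>z_\alpha)\ge\Phi\big(a\langle D,\tilde\Gamma\rangle/N-z_\alpha\big)-o(1).\tag{3.7}$$
*In particular, suppose that $\Pi_{\tilde{\mathcal M}}\tilde\Gamma=\tilde L$ for an admissible $L$ with $\|\tilde\Gamma-\tilde L\|_4^4=O(N)$. Then, for every $B_2$ and $\Sigma$,*
$$P(T_n>z_\alpha)=\Phi(a\sqrt{\iota_n}-z_\alpha)+o(1).\tag{3.8}$$

Condition (3.6) holds whenever $\Omega$ has a bounded condition number. It does not restrict the $r-1$ largest eigenvalues, which is what allows heavy tails. When $\iota_n$ stays away from zero, the Schatten-4 condition asks that the identifiable signal be spread over a positive proportion of the $N$ directions.

### 3.3. Heteroskedastic and clustered errors

The next result allows a number of nuisance regressors proportional to $n$. Let $H$ be the hat matrix of $\Omega^{-1/2}Z_2$, and $M=I-H$.

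**Proposition 3.1.** *Let $\mathcal M$ consist of the block-diagonal matrices for a given partition into clusters of size at most $b$, with $b\log^2N=o(N)$. Suppose the diagonal blocks of $H$ have norm at most a constant $h<1/2$. If (1.2) and (3.6) hold and $\|\tilde\Gamma\|_4^4=O(N)$, then (3.8) holds.*

*For $b=1$, let $g$ be the diagonal of $M\Omega^{-1/2}\Gamma\Omega^{-1/2}M$ and $\circ$ the entrywise product. Then*
$$N\iota_n=\|\tilde\Gamma\|_F^2-g'(M\circ M)^{-1}g.\tag{3.9}$$

These results have definite limits. The errors are conditionally Gaussian with separable covariance, and optimality is proved only against (3.1). The statistic depends on the order of the responses and spends the first $o(N)$ of them on $\Omega$. The tuning exponents were chosen to keep the proofs short, and we make no claim about finite samples.

## 4. A high-dimensional multiple sample significance test

Consider $q\to\infty$ groups of a fixed size $b\ge2$, so that $n=qb$, and test the equality of their means. Here $Z_2$ is the intercept and $N=n-1$. Under the alternative, the group means deviate from a common value by independent $\mathcal N_p(0,\theta\Sigma/N)$ vectors, with $\theta>0$ fixed. This is a case of (3.1). Only $K'\Gamma K$ matters, so we may take $\Gamma=\theta ZZ'$, where $Z$ is the $n\times q$ matrix of group indicators.

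**Proposition 4.1.** *Let the errors be independent multivariate $t_\nu$ vectors with scatter matrix $\Sigma$, for a fixed unknown $\nu\in(0,\infty]$. Let $p/N\to c\in(0,\infty]$, and take $\mathcal M$ to be the diagonal matrices. Then the test has asymptotic size $\alpha$, and its power tends to*
$$\Phi\big(a\theta\sqrt{b-1}-z_\alpha\big).$$
*Conditionally on the mixing scales, it attains the bound of Theorem 3.2 in probability.*

To compare with the CLRT, take normal errors and $c<1/b$. The alternative multiplies the between-group matrix by $1+\theta b/N$. This increases $-\log\Lambda$ by $\theta b/N$ times Pillai's trace, up to $O(1/N)$. Pillai's trace has null mean $p(q-1)/N$ and, by (a), bounded variance. The increase is therefore $\theta c+o_P(1)$.

The limiting null variance of $-\log\Lambda$ is $-2\log(1-x)$, with $x=c/\{(b-1)(1-c)\}$ (He et al., 2021, Theorem 3). The squared standardized shift of the CLRT is thus
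$$\frac{\theta^2c^2}{-2\log(1-x)}<\frac{\theta^2(b-1)}2\,c(1-c)<\frac{\theta^2(b-1)}2\Big\{c(1-c)+\frac{c^3}3\Big\}=a^2\theta^2(b-1).$$
So the new test has more limiting power under Cauchy errors than the CLRT has under normal errors with the same scatter. For $b=2$ and $c=0.4$, the shifts are $0.36\,\theta$ and $0.27\,\theta$.

**Proposition 4.2.** *Let the observations be allocated to the groups uniformly at random, and let $p/N\to c\in(0,\infty]$. Suppose $I\in\mathcal M$ and $v(\mathcal M)\log^2N=o(N)$, and that the eigenvalues of $\Omega$ stay in a compact subset of $(0,\infty)$. Then, conditionally on the allocation, (3.8) holds in probability. The conditions on $\mathcal M$ hold for Toeplitz matrices and for graphs of maximal degree $o(n/\log^2n)$.*

## 5. Proofs

### Proof of Lemma 2.2

Let $P=QQ'$, and put $F_Y=\langle Q'DQ,Q'YQ\rangle=\operatorname{tr}(PDPY)$. As a function of the underlying rotation, $F_Y$ has gradient of norm at most $C\|DPY\|_F$. By (a) and (c),
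$$\operatorname{Var}F_Y\le CN^{-1}\{\operatorname{tr}(D^2Y^2)+\|Y\|_F^2\}.\tag{5.1}$$
Since $I\in\mathcal S$, (2.1) gives $|\operatorname{tr}D|\le C\eta^{1/4}N$. Also $\|D\|^2\le C\sqrt N$. Part (ii) now follows from (c) and (5.1).

Let $(L_i)$ be an orthonormal basis of $\mathcal S$. We have $\sum_i(\operatorname{tr}L_i)^2=N$, so (c) and (2.1) give $\sum_i(EF_{L_i})^2\le C\sqrt\eta N$. Further, $\|\sum_iL_i^2\|_F^2\le v(\mathcal S)d\le Nd$ and $\|D^2\|_F\le C\sqrt N$. Thus (5.1) gives $\sum_i\operatorname{Var}F_{L_i}\le C\sqrt d=o(\sqrt\eta N)$. With probability tending to one, it follows that
$$|F_L|\le C\eta^{1/4}\sqrt N\,\|L\|_F\qquad\text{for all }L\in\mathcal S.$$
To obtain (i), it remains to show that, with probability tending to one,
$$\|Q'LQ\|_F\ge\|L\|_F/C\qquad\text{for all }L\in\mathcal S.\tag{5.2}$$

We use the following claim. Let $X_1,X_2,\dots$ be at most $d$ matrices with $N$ columns and at most $N$ rows. Suppose their Gram matrix lies between $\gamma I$ and $wI$, and $\|\sum_iX_iX_i'\|\le w$. Let $G_1$ be standard Gaussian of size $N\times s$, with $s\le N$ and $w\log^2N=o(\gamma s)$. Then the Gram matrix of $(X_iG_1)$ is at least $\gamma sI/4$ with probability tending to one.

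Indeed, this Gram matrix is the sum of $T(g)'T(g)$ over the columns $g$ of $G_1$, where $T(g)=(X_1g,X_2g,\dots)$. Replace each term by zero if $\|T(g)\|^2>20w\log N$. By the first bound in (e), each truncated term still has mean at least $\gamma I/2$. The second bound in (e) proves the claim.

Now write $Q=G(G'G)^{-1/2}$ with $G$ standard Gaussian. Let $G_1,G_2$ be disjoint blocks of $s=\lfloor m/2\rfloor$ columns of $G$. With probability tending to one, $\|G\|^2\le9N$.

Apply the claim to $X_i=L_i$ and $G_1$, with $\gamma=1$ and $w=1+v(\mathcal S)$. Then condition on $G_1$ and apply it to $X_i=G_1'L_i$ and $G_2$, with $\gamma=s/4$ and $w=9N(1+v(\mathcal S))$. This gives $\|G_1'LG_2\|_F\ge s\|L\|_F/4$ on $\mathcal S$. Since $\|Q'LQ\|_F\ge\|G_1'LG_2\|_F/\|G\|^2$, (5.2) follows. ∎

### Proof of Lemma 3.1

*The bulk of the spectrum.* The function $\phi$ is invariant under a simultaneous linear change of coordinates in $R_*$, $S_1$ and $S_2$. For this part we may therefore take $\Psi=I$, and replace $R_*$ by a uniform $N\times k$ frame $Q$.

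Consider the matrices $J=(I+S_2)^{-1}$, $S_2\in\mathcal L_+$. Each entry of $J$ lies in $[-1,1]$. It is a ratio of polynomials of degree at most $N$ in at most $d$ variables, with positive denominator. Comparing all entries with the multiples of $N^{-2}$ involves at most $3N^4$ polynomials.

By (d), the matrices $J$ thus have a $1/N$-net in Frobenius norm with at most $e^{Cd\log N}$ elements. This bound does not involve any condition number.

For $0\preceq Y\preceq I$, the function $\|Q'Y^\circ Q\|_F$ is 2-Lipschitz. By (c), its mean is at most $2k/\sqrt N$. Apply (a) to $Y=J$ and $Y=J^2$, take a union bound over the net, and recall that $k^2\ge d\log N$. With probability at least $1-1/N$, for all $J$,
$$\|Q'J^\circ Q\|_F+\|Q'(J^2)^\circ Q\|_F\le Ck/\sqrt N\le C\eta^{1/4}\sqrt k.\tag{5.3}$$

Suppose $S_2$ is balanced with $I$, that is, $\operatorname{tr}J=N/2$. Put
$$F=(Q'JQ)^{-1/2}Q'J^2Q\,(Q'JQ)^{-1/2}.$$
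Then $0\preceq F\preceq I$ and $\phi(I,S_2)=2k^{-1}\operatorname{tr}F-1$. By (5.3),
$$\frac{\operatorname{tr}F}{2k}=\frac{\operatorname{tr}(FQ'JQ)}k+O(\eta^{1/4})=\frac{\operatorname{tr}Q'J^2Q}k+O(\eta^{1/4})=\frac{\operatorname{tr}J^2}N+O(\eta^{1/4}).$$
Since $4\operatorname{tr}J^2-N=\operatorname{tr}(2J-I)^2$, we obtain, uniformly in balanced $S_2$,
$$\phi(I,S_2)=\frac1N\sum_if(\lambda_i(S_2))+O(\eta^{1/4}).$$

In particular, $\inf_{S_2}\phi(I,S_2)\ge-C\eta^{1/4}$. The choice of $\hat S$ then gives $\phi(I,\hat S)=-\phi(\hat S,I)\le C\eta^{1/4}$. Returning to the original coordinates and using $f(1/x)=f(x)$,
$$\sum_if(\lambda_i(\hat S^{-1}\Psi))\le C\eta^{1/4}N.\tag{5.4}$$
The rest of the paper uses only this property of $\hat S$.

*Truncation and compression.* The matrix $\hat S-W$ is positive semidefinite with rank at most $2r$, and $f$ has total variation 2. Since $\eta^{1/4}=o(\epsilon^8)$, interlacing gives $\sum_if(\lambda_i(W^{-1}\Psi))\le C\epsilon^8N$.

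The matrices $\Theta_j$, $j>k$, are compressions of $W^{-1/2}\Psi W^{-1/2}$ to nested subspaces. The function $f$ decreases to zero on $(0,1]$ and increases afterwards, so compression cannot increase $\sum_if(\lambda_i)$. This proves the first bound in (3.4), for all $j>k$.

By (5.4), at most $C\eta^{1/4}N\le r$ eigenvalues of $\hat S^{-1}\Psi$ are below $1/4$. Neither lowering $\hat S$ to $W$ nor compression increases this number. Also $\hat S\preceq4\Psi+Y$ for some $Y\succeq0$ of rank at most $r$. Weyl's inequality gives $\|W\|=\lambda_{2r}(\hat S)\le4\lambda_r(\Psi)$. As $\Theta_j\succeq\lambda_N(\Psi)I/\|W\|$, the last two assertions of the lemma follow.

*The largest eigenvalues.* This step adapts the randomized range finder of Halko, Martinsson and Tropp (2011). Put $\Theta=\Theta_{k+1}$. Given $R_*$, the columns of $U_{k+1}'(R_{k+1},\dots,R_{k+l})$ span the range of $\Theta^{1/2}G$, where $G$ is standard Gaussian with $l$ columns. Therefore
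$$\|\Theta_{k+l+1}\|=\max\{|y|^2:\ y=\Theta^{1/2}x,\ |x|=1,\ G'y=0\}.$$

In an eigenbasis of $\Theta$, let $y_1$ collect the coordinates with eigenvalue above 2, and $y_2$ the others. Split the rows of $G$ into $G_1,G_2$ accordingly. Then $|y_2|^2\le2$ and $G_1'y_1=-G_2'y_2$.

The matrix $G_1$ has at most $C\epsilon^8N\le l/4$ rows. By the standard bounds on Gaussian singular values, with probability tending to one, $|G_1'y_1|\ge\sqrt l\,|y_1|/4$ for all $y_1$, and $\|G_2\|\le3\sqrt N$. Hence $|y|^2\le CN/l\le C/\epsilon$.

This proves the second bound in (3.4). The third follows from $(x-1)^2=(x+1)^2f(x)$. ∎

### Proof of Remark 3.1

Normalize $\operatorname{tr}\Psi=N$. Then $P_*=\Psi^{1/2}Q(Q'\Psi Q)^{-1}Q'\Psi^{1/2}$ for a uniform $N\times k$ frame $Q$. Fact (a), applied on a $1/4$-net of the unit sphere of $\mathbb R^k$, gives $E\|Q'\Psi Q-I\|^2\le Ck/N$. Since $E|Q'y|^4\le3k^2/N^2$ for unit $y$, the Cauchy–Schwarz inequality yields
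$$\|(N/k)EP_*-\Psi\|\le C\sqrt{k/N}.$$

For symmetric $L$ with $\|L\|_F=1$, the gradient of $\operatorname{tr}(LP_*)$ has norm at most $C\|LP_*\|_F$. By (a), its variance is at most $Ck/N^2$. Thus
$$E\|(N/k)\Pi_{\mathcal L}P_*-\Psi\|_F^2\le C(k+d/k)=o(\eta^{1/4}N).$$
Raising the small eigenvalues is a projection onto a convex set containing $\Psi$, so it does not increase the error. As $f(x)\le(x-1)^2$, (5.4) holds with probability tending to one, with this normalization in place of balancing. ∎

### Proof of Theorem 3.2

Take an admissible $L$ that attains $\iota_n$ to within $1/N$. We compare $H_1$ with the null laws whose row covariance is $\Omega+L/N$.

Both families are orbits of one solvable group. It is generated by translations of $B_2$ and right multiplication of $X-Z_1B_1^{*\prime}$ by upper triangular matrices; this use of the triangular group follows Giri and Kiefer (1964). By the Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5), some invariant test has size no larger than that of $\varphi_n$ and power at least $\inf_{B_2,\Sigma}E\varphi_n$. The maximal invariant is the sequence of spans of $R_1,\dots,R_j$, for $j\le\min(p,N-1)$. For this statistic both hypotheses are simple.

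Whiten by $\Psi+K'LK/N$. The two row covariances become $I$ and $I+\Delta$. Since $\|\tilde L/N\|\to0$, we have $N\|\Delta\|_F^2=\iota_n+o(1)$. Pass to a subsequence along which $\iota_n$ converges and $N\|\Delta^\circ\|_F^2\to\iota\le\lim\iota_n$.

Let $Q_j$ be an orthonormal basis of the complement of the first $j-1$ whitened columns. Let $u_j$ be the direction of the $j$th whitened column in this basis. Given the earlier spans, $\pm u_j$ is uniform under the null. Under the alternative it is the direction of a Gaussian vector with covariance $I+\Delta_j$, where $\Delta_j=Q_j'\Delta Q_j$.

Write $(I+\Delta_j)^{-1}$ as a multiple of $I-X_j$, with $\operatorname{tr}X_j=0$. Then $\|X_j-\Delta_j^\circ\|_F=O(1/N)$. The conditional log likelihood ratio is
$$\frac12\log\det(I-X_j)-\frac{m_j}2\log(1-u_j'X_ju_j)=\frac{m_j}2u_j'X_ju_j-\frac14\|X_j\|_F^2+O\big(N^{-3/2}+m_j(u_j'X_ju_j)^2\big).$$
By (b), the remainders sum to $o_P(1)$ under the null.

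Under the null, $Q_j$ spans a uniform subspace. By (a) and (c), $\|\Delta_j^\circ\|_F^2$ has mean $(m_j/N)^2\|\Delta^\circ\|_F^2+O(N^{-2})$ and variance $O(N^{-3})$. Since
$$N^{-3}\sum_jm_j^2\to2a^2,\tag{5.5}$$
it follows that $\sum_j\|X_j\|_F^2\to2a^2\iota$ in probability.

By (b) and the martingale central limit theorem, the log likelihood ratio converges to $\mathcal N(-a^2\iota/2,\ a^2\iota)$. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(a\sqrt\iota-z_\alpha)$. ∎

### Proof of Theorem 3.3

*An expansion under $H_1$.* On the first $\min(p,N)$ columns of $R$, the Kullback–Leibler divergence of $H_1$ from $H_0$ is at most $\|\tilde\Gamma\|_F^2/4N=O(1)$. Events whose probability tends to one under $H_0$, including $\mathcal E$, therefore keep this property under $H_1$.

Under $H_1$, the matrix $\Theta_j$ in the conditional law (3.2) is replaced by $\Theta_j+\Gamma_j/N$. On $\mathcal E$,
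$$\|\Gamma_j/N\|_F\le\|\Theta_j\|\,\|\tilde\Gamma\|_F/N\le C/(\epsilon\sqrt N),$$
so the last two bounds in (3.4) persist. The proof of Theorem 3.1 now applies with $\operatorname{tr}Y_j=\langle A_j,\Gamma_j\rangle/N$. It gives
$$T_n=\xi_n+\sum_j\frac{w_j\langle A_j,\Gamma_j\rangle}{\sqrt2\,N\tau_j},\qquad\xi_n\Rightarrow\mathcal N(0,1),\tag{5.6}$$
where $\tau_j\to1$ uniformly. Every term of the sum is nonnegative, because $0\in\mathcal A_j$. In particular, the power is at least $\alpha-o(1)$.

*A lower bound for the drift.* Fix $t_0>0$, and consider $j$ with $t=m_j/N\ge t_0$. We construct a member of $\mathcal A_j$, working under $H_0$ and on $\mathcal E$.

The matrix $Q=\Psi^{1/2}U_j\Theta_j^{-1/2}$ is an orthonormal basis of the complement of $\Psi^{-1/2}R_1,\dots,\Psi^{-1/2}R_{j-1}$. This subspace is uniform, and the conclusions of Lemma 2.2 do not depend on the basis. For every symmetric $L$,
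$$U_j'K'LKU_j=\Theta_j^{1/2}Q'\tilde LQ\,\Theta_j^{1/2}.\tag{5.7}$$
Define
$$Y_0=\frac{Q'DQ}{t\sqrt N},\qquad Y=Y_0-\Pi_{Q'\tilde{\mathcal M}Q}Y_0,\qquad A=\Theta_j^{-1/2}Y\Theta_j^{-1/2}.$$
By (2.1), $\|Y_0\|_4\le CN^{-1/4}$. By Lemma 2.2, $\|Y_0\|_F=1+o_P(1)$, and $\|Y-Y_0\|_F\le C\eta^{1/4}$ with probability tending to one. By (5.7) and Lemma 2.2(ii), $A\perp\mathcal L_j$ and
$$\langle A,\Gamma_j\rangle=\langle Y,Q'\tilde\Gamma Q\rangle=t\langle D,\tilde\Gamma\rangle/\sqrt N+o_P(\sqrt N).\tag{5.8}$$

It remains to check the other constraints in (3.3). Write $\Theta_j^{-1/2}=S_1+S_2$, where $S_1$ has the eigenvalues of $\Theta_j^{-1/2}$ capped at 2. By Lemma 3.1 and (3.6), $\|\Theta_j^{-1/2}\|\le C\eta^{-1/64}$, and $S_2$ has rank at most $C\eta^{1/4}N$. Hölder's inequality for Schatten norms gives
$$\|A-S_1Y_0S_1\|_F\le C\eta^{-1/32}(\eta^{1/4}+\eta^{1/16})\le C\epsilon^2.$$
Also $\|S_1-I\|_4^4\le C\sum_if(\lambda_i(\Theta_j))=o(N)$. Hence $\|S_1Y_0S_1-Y_0\|_F\to0$, and $\|A\|_F=1+o_P(1)$.

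Finally, $\|S_1Y_0S_1\|_4^4\le C/N$. Capping the eigenvalues of this matrix at $\pm\epsilon^{-2}N^{-1/2}$ therefore changes it by at most $C\epsilon^2$ in Frobenius norm. Since $C\epsilon^2\le\epsilon^{3/2}$ eventually, $A/\max(1,\|A\|_F)$ belongs to $\mathcal A_j$ with probability tending to one.

Thus $\langle A_j,\Gamma_j\rangle$ is at least the right side of (5.8). The $o_P$ term is uniform in $j$, and it remains so under $H_1$. So, for any fixed tolerance, the proportion of indices at which the bound fails tends to zero in probability, and those indices contribute nonnegative terms to (5.6). By (5.5), letting $t_0\downarrow0$, the drift in (5.6) is at least $a\langle D,\tilde\Gamma\rangle/N-o_P(1)$. This proves (3.7).

For (3.8), pass to a subsequence along which $\iota_n$ converges. If the limit is positive, take $D=\sqrt N(\tilde\Gamma-\tilde L)/\|\tilde\Gamma-\tilde L\|_F$, for which $\langle D,\tilde\Gamma\rangle/N=\sqrt{\iota_n}$. If it is zero, use the lower bound $\alpha-o(1)$. The matching upper bound follows from Theorems 3.1 and 3.2, because the law of $T_n$ is free of $B_2$ and $\Sigma$. ∎

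### Proof of Proposition 3.1

The matrix $F=\Omega^{1/2}K\Psi^{-1/2}$ satisfies $F'F=I$ and $FF'=M$. For $Y\in\mathcal M$, the matrix $L=\Omega^{1/2}Y\Omega^{1/2}$ is in $\mathcal M$, and $\tilde L=F'YF$. Every member of $\mathcal M$ has this form. The Gram operator of the map $Y\mapsto F'YF$ is $\mathcal T(Y)=\Pi_{\mathcal M}(MYM)$.

Put $H_d=\Pi_{\mathcal M}H$ and $H_o=H-H_d$. Then
$$\mathcal T(Y)=(I-H_d)Y(I-H_d)+\Pi_{\mathcal M}(H_oYH_o).$$
The second map is completely positive and self-adjoint, and it sends $I$ to $H_d-H_d^2\preceq h(1-h)I$. Its norm is therefore at most $h(1-h)$ for the operator norm. By duality and interpolation, the same holds for every Schatten norm. Consequently, in every Schatten norm,
$$\|\mathcal T(Y)\|_s\ge\lambda\|Y\|_s,\qquad\lambda=(1-h)(1-2h)>0.$$

Let $(Y_i)$ be an orthonormal eigenbasis of $\mathcal T$. Its eigenvalues $\lambda_i$ are at least $\lambda$. The matrices $F'Y_iF/\sqrt{\lambda_i}$ form an orthonormal basis of $\tilde{\mathcal M}$, and $(F'Y_iF)^2\preceq F'Y_i^2F$. Hence $v(\tilde{\mathcal M})\le b/\lambda$, which gives (3.5).

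The projection of $\tilde\Gamma$ onto $\tilde{\mathcal M}$ is $F'YF$, where $Y=\mathcal T^{-1}\Pi_{\mathcal M}(F\tilde\Gamma F')$. We have $\|Y\|_4\le\|\tilde\Gamma\|_4/\lambda=O(N^{1/4})$. So $\Omega^{1/2}Y\Omega^{1/2}$ is admissible, and Theorem 3.3 applies. For $b=1$, the operator $\mathcal T$ has matrix $M\circ M$, which gives (3.9). ∎

### Proof of Proposition 4.1

The errors follow (1.1) with $\Omega^{-1}=\operatorname{diag}(\omega_i)$, where the $\omega_i$ are independent $\chi_\nu^2/\nu$ variables, equal to one if $\nu=\infty$. Theorem 3.1 gives the size.

Here $d=n$, so $\epsilon=1/\log N$ for large $N$. With probability tending to one, $\max_i\omega_i\le C\log n$ and $\sum_i\omega_i\ge n/2$. Since $P(\omega_1\le x)\le Cx^{\nu/2}$ for finite $\nu$, the $r$th smallest $\omega_i$ is also at least $(\log N)^{-20/\nu}$ with probability tending to one. Then (3.6) holds, and the leverages $\omega_i/\sum_j\omega_j$ tend to zero uniformly.

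The matrix $\tilde\Gamma$ is a compression, of codimension one, of $\Gamma_0=\theta\,\Omega^{-1/2}ZZ'\Omega^{-1/2}$. The nonzero eigenvalues of $\Gamma_0$ are $\theta$ times the group sums of the $\omega_i$. The law of large numbers gives $\|\tilde\Gamma\|_4^4\le CN$ with probability tending to one, so Proposition 3.1 applies.

Finally, $\|M\circ M-I\|\to0$ and $\|M\Gamma_0M-\Gamma_0\|_F=O_P(\log n)$. By (3.9),
$$\iota_n=\frac{\theta^2}N\sum_{i\ne j\text{ in the same group}}\omega_i\omega_j+o_P(1)\to\theta^2(b-1)$$
in probability. ∎

### Proof of Proposition 4.2

Since $d\le n\,v(\mathcal M)$, condition (1.2) holds, and (3.6) is immediate.

To check (3.5), choose an orthonormal basis $(L_i)$ of $\mathcal M$ for which the $\tilde L_i$ are mutually orthogonal. As $K$ has codimension one,
$$\sum_i(1-\|K'L_iK\|_F^2)\le2v(\mathcal M).$$
Hence $\|\tilde L_i\|_F\ge1/C$ for all but $4v(\mathcal M)$ indices. Each exceptional index contributes at most 1 to $v(\tilde{\mathcal M})$. For the others, use $\tilde L_i^2\preceq C\Psi^{-1/2}K'L_i^2K\Psi^{-1/2}$. This gives $v(\tilde{\mathcal M})\le Cv(\mathcal M)$.

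Under random allocation, $E\Gamma=L+s\mathbf 1\mathbf 1'$, where $s$ is a scalar and $L=\theta\frac{n-b}{n-1}I$ is admissible. The diagonal of $\Gamma$ is constant, and its off-diagonal entries have variance $O(1/n)$. Two of them have covariance $O(n^{-2})$ if they share one index, and $O(n^{-3})$ if they share none. Thus $\operatorname{Var}\langle\Gamma,Y\rangle\le C\|Y\|_F^2/n$ for every fixed $Y$, and
$$E\|\Pi_{\tilde{\mathcal M}}(\tilde\Gamma-\tilde L)\|_F^2\le Cd/n=o(\sqrt\eta N).$$

The matrix $\tilde\Gamma-\tilde L$ has bounded operator norm and Frobenius norm of order $\sqrt N$. Therefore $D=\sqrt N(\tilde\Gamma-\tilde L)/\|\tilde\Gamma-\tilde L\|_F$ satisfies (2.1) with probability tending to one. Moreover,
$$\langle D,\tilde\Gamma\rangle/N=\|\tilde\Gamma-\tilde L\|_F/\sqrt N+o_P(1)\ge\sqrt{\iota_n}+o_P(1).$$
Now (3.7) and Theorem 3.2 give (3.8).

For Toeplitz matrices, the basis of normalized diagonals gives $v(\mathcal M)\le1/n+\sum_{i<n}2/i=O(\log n)$. For a graph, the entrywise basis shows that $v(\mathcal M)$ is one plus half the maximal degree. ∎
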